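# NEAREST NEIGHBOR DISTANCES IN A NORM CHOSEN FROM THE DATA: EXPONENTIAL BOUNDS, CRITICAL DIMENSIONS AND GOODNESS OF FIT

Claude

*Autonomous unpublished manuscript*

**Summary**

Each nearest neighbor variable of Bickel and Breiman has a null distribution that is the same in every norm on $R^m$, $m\ge2$. We ask whether the norm may be chosen after the data have been seen. For every density, the empirical distribution of these variables tends to the uniform in all norms simultaneously. For densities within a constant factor of a log-concave density, we find the order of its largest deviation over all norms, in the Kolmogorov distance for $m\ne3$ and in the Cramér–von Mises distance for $m\ne5$. For the same densities, every consistent estimate of the norm has a negligible effect on the empirical process if and only if $m=2$ in the first distance, and $m\le4$ in the second. Consistently estimated Mahalanobis norms have a negligible effect in every dimension.

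Key Words: Nearest neighbor distances, data dependent metrics, empirical processes, goodness of fit.

A.M.S. Classification: 60F17, 62G10, 60D05.

## 1. Introduction and Background

A nearest neighbor procedure needs a distance, and the distance is often taken from the data. Coordinates are standardized, a covariance matrix is estimated, or several norms are tried and the most revealing is kept. The limit theory of nearest neighbor tests of fit, however, treats the norm as fixed.

Let $X_1,\dots,X_n$ be independent points of $R^m$, $m\ge2$, with distribution $F$ and density $f$. We identify a norm $\|\cdot\|_K$ with its closed unit ball $K$, and write $|\cdot|$ and $B$ for the Euclidean norm and ball. Put

$$R_j(K)=\min_{i\ne j}\|X_i-X_j\|_K,\qquad S_j(K)=X_j+R_j(K)K,$$
$$T_j(K)=nF(S_j(K)),\qquad U_j(K)=e^{-T_j(K)},$$

and let $\hat H_K$ be the sample d.f. of the $U_j(K)$. Bickel and Breiman (1982) began from the fact that, given $X_j$, the variable $U_j(K)$ has d.f.

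$$H_n(t)=(1+n^{-1}\log t)_+^{n-1}=t+O(1/n),$$

whatever $f$ and $K$ may be. For an arbitrary fixed norm they proved an invariance principle for the approximations $W_j=\exp\{-nf(X_j)\,\mathrm{vol}\,S_j\}$, and based a Cramér–von Mises test on it. We work with the $U_j$, whose centering does not involve the norm, and regard

$$Z_{n,K}(t)=\sqrt n\,(\hat H_K(t)-H_n(t))$$

as a process in both $t$ and $K$. Since each norm gives the same marginal law, it is natural to ask how much can be done by choosing one afterwards.

**The worst norm:**

Let $\mathcal N$ be the set of all norms, and $\mathcal E$ the set of ellipsoidal (Mahalanobis) norms. With $\|\cdot\|_p$ the norm of $L^p[0,1]$, $p=2$ or $\infty$, let

$$D_p(\mathcal K)=\sup_{K\in\mathcal K}\|\hat H_K-H_n\|_p,\qquad \ell_n=(n^{-1}\log n)^{1/2}.$$

We show that $D_\infty(\mathcal N)\to0$ a.s. for every density, with no bound on the eccentricity of the norms. Under condition LC below, the orders of magnitude are as follows.

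| $m$ | $D_\infty(\mathcal N)$ | $D_2(\mathcal N)$ |
|---|---|---|
| 2 | $\ell_n$ | $\ell_n$ |
| 3 | between $\ell_n$ and $n^{-1/2}\log n$ | $\ell_n$ |
| 4 | $n^{-2/5}$ | $\ell_n$ |
| 5 | $n^{-1/3}$ | between $\ell_n$ and $n^{-1/2}\log^2n$ |
| $\ge6$ | $n^{-2/(m+1)}$ | $n^{-2/(m-1)}$ |

Over $\mathcal E$ the order is $\ell_n$ in every dimension. So an unrestricted search, even among ellipsoids, will eventually reject a true hypothesis.

**An estimated norm:**

Suppose instead that the chosen norm converges to a fixed one in the metric

$$d(K,K')=\sup_{z\ne0}\big|\log(\|z\|_K/\|z\|_{K'})\big|.$$

Under LC, every such choice leaves $Z_{n,K}$ asymptotically unchanged in $L^\infty$ exactly when $m=2$, and in $L^2$ exactly when $m\le4$. In higher dimensions even $\sqrt n$-consistency is not enough.

The obstruction is easy to describe. Attach to $B$ a short spike in the direction from each observation to its nearest neighbor. All nearest neighbor distances shrink, while in high dimensions the unit ball gains almost no volume.

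**An exponential bound:**

The matching upper bounds come from chaining. This requires a Bernstein inequality for the difference of two nearest neighbor sums computed in different norms, with a variance term that is small when the norms are close. We prove one for arbitrary densities.

**Earlier work:**

The fixed norm theory has been extended by Schilling (1983), Chatterjee (2008), Baryshnikov, Penrose and Yukich (2009), and Ebner, Henze and Yukich (2018). Portier (2021) studies nearest neighbor processes indexed by functions. Hatko (2015) proves consistency of nearest neighbor classifiers with random norms from a bounded family. We know of no earlier result on these goodness of fit processes that is uniform over all norms.

The closest analogue is the ordinary empirical process indexed by convex sets. It is Donsker in the plane (Bolthausen, 1978) but not in three dimensions (see Dudley, 2014), and the rate $n^{-2/(m+1)}$ appears there in Schmidt (1975) and Stute (1977). Our spikes are a relative of Schmidt's caps. Dimension five is also critical for reconstruction from support functions (Gardner, Kiderlen and Milanfar, 2006). As in those problems, the exponents reflect the entropy bound of Bronshtein (1976). Here the summands are dependent, and their pattern of dependence changes with the index.

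The paper is arranged as follows.

Section 2: an exponential inequality

Section 3: upper bounds

Section 4: lower bounds

Section 5: the main theorems and the test

Appendix: geometric lemmas

**Assumptions on the density:**

Section 2 and Theorem 5.1 need none. Elsewhere we assume

**LC:** There are a log-concave density $f_0$ and a constant $\Lambda$ with $f_0/\Lambda\le f\le\Lambda f_0$.

This covers normal densities, and all densities on a convex body that are bounded away from $0$ and $\infty$. To identify the limit process we also use Bickel and Breiman's condition

**A:** $f$ is bounded, and is continuous on the open set $\{f>0\}$.

## 2. An Exponential Inequality

The later sections rest on Theorem 2.1 and Lemma 2.4. The letters $c,C$ denote positive constants, which in this section depend only on $m$. Take $n\ge4$. We write

- $\beta=2\cdot5^m+1$;
- $G_K(x,y)=nF(x+\|y-x\|_KK)$;
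- $S_j'(K)$ for the closed sphere about $X_j$ that reaches its second nearest neighbor;
- $V_j(K)=\exp\{-T_j(K)/4\beta\}$ and $V_j'(K)=\exp\{-nF(S_j'(K))/4\beta\}$;
- $\mu(w)=\int\!\int_0^1w(x,v)\,dv\,F(dx)$.

By Lemma A1, no point lies in more than $\beta$ of the $S'_j(K)$. For nonrandom $K$ there are a.s. no ties, and $G_K(x,X_1)$ is uniform on $[0,n]$.

**Theorem 2.1:** Let $K,K_0$ be nonrandom norms, and let $h,h_0,w$ be bounded Borel functions on $R^m\times[0,1]$ with $0\le w\le b$. Put

$$\xi_j=h(X_j,V_j(K))-h_0(X_j,V_j(K_0)),\qquad Y=\sum_j\xi_j .$$

Suppose that $|\xi_j|\le w(X_j,V_j(K_0))$ a.s. for all $j$. Suppose this remains true when any one observation is deleted, the factor $n$ in $T_j$ being kept. Then

$$\log Ee^{\lambda(Y-EY)}\le C\lambda^2n\mu(w^2),\qquad|\lambda|\le c/b.\tag{2.2}$$

We first record the form in which this is used.

**Corollary 2.3:** $\operatorname{Var}Y\le Cn\mu(w^2)$. For a collection of at most $e^\nu$ such sums, $\nu\ge1$, each with $w\le b$ and $n\mu(w^2)\le s^2$,

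$$E\max|Y-EY|\le C(s\sqrt\nu+b\nu).$$

**Proof:** For the variance let $\lambda\to0$. By Jensen's inequality the expected maximum is at most $(\nu+\log2)/\lambda+C\lambda s^2$. Take $\lambda=\min(c/b,\sqrt\nu/s)$.

The theorem is deduced from a one-sided bound.

**Lemma 2.4:** If $K$ is nonrandom, $0\le w\le b$ and $0\le\lambda\le1/(2\beta b)$, then

$$\log E\exp\Big\{\lambda\sum_jw(X_j,V_j(K))\Big\}\le C\lambda n\mu(w).$$

The same holds with $V_j'$ in place of $V_j$.

**Proof:** Let $J_j$ be the index of the first neighbor of $X_j$, or of the second in the case of $V_j'$. Give the edge $(j,J_j)$ the weight $w_j$, the $j$th summand. Every vertex meets at most $\beta$ edges, so greedy coloring splits the edges into $2\beta$ matchings. One of these carries at least $1/2\beta$ of the total weight. Since $e^x\le1+2x$ on $[0,1]$,

$$e^{\lambda\sum w_j}\le\sum_{M}\ \prod_{(j,i)\in M}4\beta\lambda\,w\big(X_j,e^{-G_K(X_j,X_i)/4\beta}\big)\,I(J_j=i),$$

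where $M$ runs over all sets of disjoint ordered pairs of indices.

Fix $M$ with $k$ pairs and condition on its $2k$ points. Let $\pi$ be the $F$-measure of the union of the spheres $X_j+\|X_i-X_j\|_KK$, $(j,i)\in M$. If all the indicators equal one, then $\sum_MG_K(X_j,X_i)\le\beta n\pi$, and a.s. the union contains at most $k$ of the other $n-2k$ points. For $k\le n/4$ the latter event has probability at most

$$\exp\{k-(1-e^{-1})(n-2k)\pi\}\le e^{k-n\pi/4}.$$

For $k>n/4$ the last bound exceeds one. So the conditional probability that all the indicators equal one is at most $e^k\prod_Me^{-G_K(X_j,X_i)/4\beta}$.

The pairs are independent, and with $G=G_K(X_1,X_2)$,

$$E\,w(X_1,e^{-G/4\beta})e^{-G/4\beta}\le4\beta\mu(w)/n .$$

There are at most $n^{2k}/k!$ sets $M$ of size $k$. Summing over $k$ gives $\exp\{16e\beta^2\lambda n\mu(w)\}$, and the lemma is proved.

By Jensen's inequality it follows that $E\sum_jw(X_j,V_j)\le Cn\mu(w)$. Likewise, for at most $e^\nu$ pairs $(K,w)$ with $0\le w\le b$,

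$$E\max\sum_jw(X_j,V_j(K))\le C(n\max\mu(w)+b\nu).\tag{2.5}$$

**Proof of Theorem 2.1:** We use the entropy method of Boucheron, Lugosi and Massart. Let $Y_i$ be the sum computed without $X_i$. Only the terms with $j$ in

$$I_i=\{j:X_i\in S_j(K)\cup S_j(K_0)\}$$

are affected by the deletion. Each $I_i$ has at most $2\beta$ elements, and each $j$ belongs to at most three of these sets. After a deletion, the new value of $V_j(K_0)$ is $V_j(K_0)$ or $V_j'(K_0)$. Hence, with $w_j=w(X_j,V_j(K_0))+w(X_j,V'_j(K_0))$,

$$|Y-Y_i|\le2\sum_{j\in I_i}w_j\le8\beta b,\qquad\Sigma:=\sum_i(Y-Y_i)^2\le24\beta\sum_jw_j^2 .$$

Let $\theta$ be a large multiple of $b^2$. Lemma 2.4 applied to $w^2$, and the Schwarz inequality, give $\theta\log Ee^{\Sigma/\theta}\le Cn\mu(w^2)$.

Write $\operatorname{Ent}g=Eg\log g-Eg\log Eg$ and $\phi(x)=e^x-x-1$. Theorem 6.6 of Boucheron, Lugosi and Massart (2013) states that, for all real $\lambda$ and any functions $Y_i$ not involving $X_i$,

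$$\operatorname{Ent}e^{\lambda Y}\le\sum_iE\,e^{\lambda Y}\phi(-\lambda(Y-Y_i)).$$

For $8\beta b|\lambda|\le1$ the right side is at most $\lambda^2E\,\Sigma e^{\lambda Y}$. By the variational inequality for entropy,

$$E\,\Sigma e^{\lambda Y}\le\theta\operatorname{Ent}e^{\lambda Y}+\theta\,Ee^{\lambda Y}\log Ee^{\Sigma/\theta}.$$

If also $\lambda^2\theta\le1/2$, we obtain $\operatorname{Ent}e^{\lambda Y}\le C\lambda^2n\mu(w^2)Ee^{\lambda Y}$. This says that $\lambda^{-1}\log Ee^{\lambda(Y-EY)}$ has derivative at most $Cn\mu(w^2)$. Integration from $0$ gives (2.2).

We also need a cruder fact. By Lemma A1, replacing one observation changes at most $2\beta$ of the spheres $S_j(K)$, for each $K$. The bounded differences inequality (McDiarmid, 1989) therefore gives, for every family $\mathcal K$,

$$P(|D_p(\mathcal K)-ED_p(\mathcal K)|>x)\le2e^{-nx^2/2\beta^2}.\tag{2.6}$$

## 3. Upper Bounds

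From here on constants may also depend on $f$. Say that $\mathcal K$ has *exponent* $\gamma>0$ if, for some $C_0$ and all $0<\varepsilon\le1$, it has an $\varepsilon$-net for $d$ with at most $\exp(C_0\varepsilon^{-\gamma})$ elements.

**Theorem 3.1:** Suppose LC holds and $\mathcal K$ has exponent $\gamma$. Then

$$ED_\infty(\mathcal K)\le C\begin{cases}n^{-1/2},&\gamma<1\\ n^{-1/2}\log n,&\gamma=1\\ n^{-1/(\gamma+1)},&\gamma>1\end{cases}\qquad ED_2(\mathcal K)\le C\begin{cases}n^{-1/2},&\gamma<2\\ n^{-1/2}\log^2n,&\gamma=2\\ n^{-1/\gamma},&\gamma>2.\end{cases}\tag{3.2}$$

If $p=\infty$ and $\gamma<1$, or if $p=2$ and $\gamma<2$, then also

$$E\sup\{\|Z_{n,K}-Z_{n,K'}\|_p:\ K,K'\in\mathcal K,\ d(K,K')\le\delta\}\le C(\delta^c+n^{-c}).\tag{3.3}$$

The constants depend only on $m,f,\gamma,C_0$.

The set $\mathcal N$ is not totally bounded, even after rescaling the norms, but this costs only a logarithm.

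**Corollary 3.4:** Under LC, $ED_p(\mathcal N)$ is at most $C\ell_n$ plus the bound (3.2) with $\gamma=(m-1)/2$. Moreover $ED_\infty(\mathcal E)\le C\ell_n$.

**Proof:** By Lemma A4, up to an expected error $C/n$, $D_p(\mathcal N)$ is at most the maximum of $n^C$ variables $D_p(\mathcal K_i)$. The $\mathcal K_i$ have exponent $(m-1)/2$ with a common $C_0$. By (2.6), the expected maximum exceeds the largest expectation by at most $C\ell_n$. For $\mathcal E$ use the families $\mathcal K_i\cap\mathcal E$, which have exponent $1/2$.

To prove the theorem we divide the observations according to the size of the function $\kappa$ of Lemma A2. Fix $L\in\{2,4,8,\dots\}$ and put

$$\mathcal X=\{x:L/2<\kappa(x)\le L\},\qquad N=nF(\mathcal X)\le Cne^{-cL}.$$

Let $\Xi(K,h)$ be $\sum_jI(X_j\in\mathcal X)h(V_j(K))$ minus its expectation.

Let $\mathcal H_0$ consist of the indicators of the intervals $[s,\infty)$, $0\le s\le1$. For $0<\sigma\le1$, let $\mathcal H_\sigma$ consist of the nondecreasing $h:R\to[0,1]$ that have Lipschitz constant at most $1/\sigma$ and are constant on each side of $[0,1]$. The Lévy distance between $h$ and $h_0$ is the infimum of the $\varepsilon$ for which

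$$h_0(v-\varepsilon)-\varepsilon\le h(v)\le h_0(v+\varepsilon)+\varepsilon\quad\text{for all }v.$$

On $\mathcal K\times\mathcal H_\sigma$ let $\rho$ be $Ld$ plus the Lévy distance. Define

$$\Omega_\sigma(\delta)=E\sup_{\rho(\tau,\tau')\le\delta}|\Xi(\tau)-\Xi(\tau')|,$$
$$b_\varepsilon=\min(1,\varepsilon/\sigma),\qquad\varepsilon_\sigma=\min\{N^{-1/(\gamma+1)},(N\sigma)^{-1/\gamma}\},$$

with $1/0=\infty$.

**Proposition 3.5:** Suppose $N\ge1$, and either $\sigma=0$ or $\gamma\ge1$. Then

$$\Omega_\sigma(\delta)\le CL^\gamma\Big\{N\varepsilon_\sigma+\sqrt N\sum_\varepsilon(b_\varepsilon\varepsilon^{1-\gamma})^{1/2}\Big\},\tag{3.6}$$

where the sum is over $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $\varepsilon_\sigma\le\varepsilon\le2\delta$. The bound with $\delta=1$ also holds for $E\sup|\Xi|$.

**Proof:** In the Lévy distance $\mathcal H_0$ has $\varepsilon$-nets of size $C/\varepsilon$. For $\sigma>0$, recording the nondecreasing integers $\lfloor h(k\varepsilon)/\varepsilon\rfloor$ gives nets of size $e^{C/\varepsilon}$. Thus $\mathcal K\times\mathcal H_\sigma$ has $\varepsilon$-nets of log-cardinality at most $\nu_\varepsilon=CL^\gamma\varepsilon^{-\gamma}$.

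Suppose $\rho((K,h),(K_0,h_0))<4\varepsilon$. By (A.3), the difference of the two sums satisfies the hypothesis of Theorem 2.1 with

$$w(x,v)=I(x\in\mathcal X)\{h_0(v+4\varepsilon)-h_0(v-4\varepsilon)+4\varepsilon\}.$$

This function does not depend on $(K,h)$. It satisfies $w\le12b_\varepsilon$ and $n\mu(w)\le12N\varepsilon$, hence $n\mu(w^2)\le144N\varepsilon b_\varepsilon$.

Let $\delta\le1$. Approximate $\tau$ and $\tau'$ in the nets at each dyadic scale from $\varepsilon_*$, the least that is $\ge\varepsilon_\sigma$, up to the least that is $\ge\max(\delta,\varepsilon_\sigma)$. Link successive approximations, and link the two coarsest ones to each other. By Corollary 2.3, the links at scale $\varepsilon$ contribute at most

$$C\{(N\varepsilon b_\varepsilon\nu_\varepsilon)^{1/2}+b_\varepsilon\nu_\varepsilon\}.$$

The error of the finest approximation is at most $\sum_jw+E\sum_jw$, with $w$ belonging to the net point. By (2.5) it contributes at most $C(N\varepsilon_*+b_{\varepsilon_*}\nu_{\varepsilon_*})$. For $\varepsilon\ge\varepsilon_\sigma$,

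$$b_\varepsilon\varepsilon^{-\gamma}\le(Nb_\varepsilon\varepsilon^{1-\gamma})^{1/2}\le N\varepsilon,\tag{3.7}$$

and (3.6) follows.

For $E\sup|\Xi|$, add the expected maximum over the net at scale 1. This is at most $CL^\gamma\sqrt N$, by Corollary 2.3 with $h_0=0$. The case $\delta>1$ follows from this bound.

**Proof of Theorem 3.1:** We evaluate the braces in (3.6), first for $N\ge1$.

For $p=\infty$ take $\sigma=0$. The braces are at most a constant times

$$N^{\gamma/(\gamma+1)}+\sqrt N\,\delta^{(1-\gamma)/2},\qquad\sqrt N\log2N,\qquad N^{\gamma/(\gamma+1)},\tag{3.8}$$

for $\gamma<1$, $\gamma=1$ and $\gamma>1$ respectively.

For $p=2$ we may suppose $\gamma\ge1$. Let $y(s)$ be $\Xi(K,I_{[s,\infty)})$, or the difference of two such functions. Then $\|y\|_2\le2\sup|\int uy|$, over $u\ge0$ with $\|u\|_2\le1$. Split $u$ into

$$u_0=uI(u\le1),\qquad u_k=uI(2^{k-1}<u\le2^k),\quad k\ge1.$$

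Since $\int u_k\le2^{1-k}$, the function $h_k(v)=2^{k-1}\int_0^vu_k$ lies in $\mathcal H_\sigma$ for $\sigma=4^{-k}$. Also

$$\int_0^1u(s)\,\Xi(K,I_{[s,\infty)})\,ds=\sum_k2^{1-k}\,\Xi(K,h_k).$$

It therefore suffices to multiply the braces by $\sqrt\sigma$ and sum over $\sigma=4^{-k}$. Note that $\sum_\sigma(\sigma b_\varepsilon)^{1/2}\le C\sqrt\varepsilon\log(2/\varepsilon)$.

If $\gamma<2$, the terms $\sqrt\sigma\,\varepsilon_\sigma$ decrease geometrically on both sides of $\sigma=N^{-1/(\gamma+1)}$. The total is at most

$$CN^{1-3/(2\gamma+2)}+C\sqrt N\sum_{\varepsilon\le2\delta}\varepsilon^{1-\gamma/2}\log(2/\varepsilon)\le C(N^{1/2-c}+\sqrt N\,\delta^c).$$

If $\gamma=2$, then $N\sqrt\sigma\,\varepsilon_\sigma=\min(\sqrt\sigma N^{2/3},\sqrt N)$, and every $\varepsilon_\sigma$ is at least $N^{-1/2}$. The total is at most $C\sqrt N\log^22N$.

If $\gamma>2$, the terms of the sum in (3.6) decrease geometrically as $\varepsilon$ grows. By (3.7) the braces are at most $CN\varepsilon_\sigma$. The total is at most

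$$CN^{1-1/\gamma}\sum_\sigma\sigma^{1/2-1/\gamma}\le CN^{1-1/\gamma}.$$

If $N<1$, all the expectations in question are at most $4N\le4N^{1/4}$.

Now sum over $L$, taking $\delta=1$ for (3.2) and replacing $\delta$ by $L\delta$ for (3.3). Apart from logarithms, each bound is a sum of powers of $L$ times positive powers of $N$. Since $N\le Cne^{-cL}$, summation gives the same bounds with $n$ for $N$. Finally, the substitution $U_j=V_j^{4\beta}$ preserves the supremum norm and multiplies the $L^2$ norm by at most $\sqrt{4\beta}$. The theorem follows.

## 4. Lower Bounds

There are two ways to mislead the test. One uses norms very close to the Euclidean norm, and the other uses long ellipsoids.

**Theorem 4.1:** Suppose LC holds. There are $c_0,c>0$ such that the following statements hold for any $\delta=\delta_n$ with $n\delta\to\infty$.

(a) If $\delta\le c_0n^{-2/(m-1)}$, there is a data dependent norm $\hat K$ with $d(\hat K,B)\le\delta$ and
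$$P\Big(\int_0^1(\hat H_B-\hat H_{\hat K})\,dt\ge c\delta\Big)\to1 .$$

(b) If $\delta\le c_0n^{-2/(m+1)}$, there is a data dependent norm $\hat K$ with $d(\hat K,B)\le\delta$ and
$$P\big(\hat H_B(e^{-1})-\hat H_{\hat K}(e^{-1})\ge c\delta\big)\to1 .$$

**Theorem 4.2:** Under LC, $P(D_2(\mathcal E)\ge c\ell_n)\to1$.

In both proofs $Q$ is a Euclidean ball such that $f$ is bounded away from $0$ and $\infty$ on the concentric ball $Q'$ of twice the radius.

**Proof of Theorem 4.1:** Quantities without an argument refer to $B$. Let $\theta_j$ be the unit vector from $X_j$ towards its nearest neighbor. For a set $\mathcal J$ of indices put

$$\hat K=\operatorname{conv}\big(B\cup\{\pm(1+\delta)\theta_j:j\in\mathcal J\}\big).$$

Then $B\subset\hat K\subset(1+\delta)B$. Let $z\in\hat K\setminus B$ and $u=z/|z|$. The support function of $\hat K$ at $u$ exceeds one, so $|\theta_j\cdot u|>1/(1+\delta)$ for some $j\in\mathcal J$. Thus $u$ is within angle $\sqrt{2\delta}$ of $\pm\theta_j$, and

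$$\mathrm{vol}\,\hat K/\mathrm{vol}\,B\le1+C|\mathcal J|\delta^{(m+1)/2}.$$

Suppose that

$$C|\mathcal J|\delta^{(m-1)/2}\le1/2.\tag{4.3}$$

For $j\in\mathcal J$ we have $R_j(\hat K)\le R_j/(1+\delta)$. Hence $S_j(\hat K)$ is a subset of $S_j$, of relative volume at most $(1+\delta/2)(1+\delta)^{-m}\le1-\delta/2$. If $X_j\in Q$ and $T_j\le2$, then $S_j\subset Q'$ for large $n$. So, for some $0<c_1<1$ and all $j\in\mathcal J$,

$$T_j(\hat K)\le T_j,\qquad\text{and}\qquad T_j(\hat K)\le(1-c_1\delta)T_j\ \text{ if }X_j\in Q,\ T_j\le2.\tag{4.4}$$

For (a) take $\mathcal J=\{1,\dots,n\}$, which satisfies (4.3) if $c_0$ is small. The integral equals $n^{-1}\sum_j(U_j(\hat K)-U_j)$. By (4.4) no term is negative, and each term with $X_j\in Q$, $1\le T_j\le2$ is at least $c_1e^{-2}\delta$. The number of such terms has mean at least $cn$ and, by Corollary 2.3, variance at most $Cn$. This proves (a).

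For (b) take $\mathcal J=\{j:|\log T_j|\le\delta\kappa(X_j)\}$. Its defining indicator, as a function $w$ of $(X_j,V_j)$, has $\mu(w)\le\delta E\kappa(X_1)$. By Lemma 2.4, $|\mathcal J|\le Cn\delta$ with probability tending to one, and then (4.3) holds if $c_0$ is small.

Every $j$ with $T_j<1$ has $T_j(\hat K)<1$. For $j\in\mathcal J$ this is (4.4). For $j\notin\mathcal J$ it follows from $T_j(\hat K)\le(1+\delta)^{\kappa(X_j)}T_j$, which Lemma A2 gives.

In addition, each $j$ with $X_j\in Q$ and $1\le T_j\le1+c_1\delta$ lies in $\mathcal J$ and has $T_j(\hat K)<1$. The number of these has mean at least $cn\delta$ and, by Corollary 2.3, variance at most $Cn\delta$. This proves (b).

For Theorem 4.2, let $q=n^{1/4m}$ and $M=\lfloor q\rfloor$. For $1\le k\le M$, let $K_k$ be the ellipsoid with semiaxis $q^2$ in the direction $(\cos(k/q),\sin(k/q),0,\dots,0)$ and all other semiaxes 1. For $0<a<1$ put

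$$Y_k=\sum_j(1-T_j(K_k)/a)_+,\qquad\zeta_{ki}=E(Y_k\mid\mathcal F_i)-E(Y_k\mid\mathcal F_{i-1}),$$

where $\mathcal F_i=\sigma(X_1,\dots,X_i)$.

**Lemma 4.5:** $|\zeta_{ki}|\le\beta$. If $a$ is a small enough constant, there is $c>0$ such that, uniformly in $i>n/2$,

$$P\Big(\min_{k\ne l}E\{(\zeta_{ki}-\zeta_{li})^2\mid\mathcal F_{i-1}\}\ge c\Big)\to1.$$

**Proof:** Until the last line, constants do not depend on $a$. Write $G_k$ for $G_{K_k}$, and put

$$B_k(x)=\{y:G_k(x,y)\le a/2\},\qquad\mathcal L_k(x)=\{y:\min(G_k(x,y),G_k(y,x))\le a\}.$$

The relation $y\in\mathcal L_k(x)$ is symmetric, and $F(\mathcal L_k(x))\le\beta a/n$ by Lemma A1.

Let $x\in Q$ and $r=C(a/nq^2)^{1/m}$, with $C$ large. Since $rq^2\to0$, for large $n$ every translate of $rK_k$ containing $x$ lies in $Q'$ and has $F$-measure greater than $a/n$. Hence $B_k(x)\subset x+rK_k$ and $\mathcal L_l(x)\subset x+2rK_l$. For $k\ne l$ the long axes meet at an angle between $1/q$ and $1$, so $K_k\cap2K_l$ has volume at most $Cq$. It follows that $F(B_k(x)\cap\mathcal L_l(x))\le Ca/(nq)$. For large $n$, therefore,

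$$F(B_k(x)\setminus\mathcal L_l(x))\ge a/4n .$$

Let $\Gamma_{kl}$ be the set of $x\in Q$ such that $B_k(x)$ contains at least one of $X_1,\dots,X_{i-1}$ and $\mathcal L_l(x)$ contains none. For $x\in Q$,

$$P(x\in\Gamma_{kl})\ge(i-1)\frac a{4n}\Big(1-\frac{(\beta+1)a}n\Big)^{n}\ge ca.$$

Replacing one observation changes $F(\Gamma_{kl})$ by at most $4\beta/n$. By the bounded differences inequality, $F(\Gamma_{kl})\ge ca$ for all $k\neq l$, except with probability at most $M^2e^{-ca^2n}$.

Let $\Delta_k(x)$ be the increase in the sum defining $Y_k$ when $x$ is added to $\{X_j:j\ne i\}$, and let $\bar\Delta_k(x)=E(\Delta_k(x)\mid\mathcal F_{i-1})$. Then

$$\zeta_{ki}=\bar\Delta_k(X_i)-\int\bar\Delta_k\,dF.$$

We have $0\le\Delta_k\le\beta$, and $\Delta_k(x)=0$ unless some $X_j$, $j\ne i$, lies in $\mathcal L_k(x)$. Thus $\int\bar\Delta_k\,dF\le\beta^2a$. On $\Gamma_{kl}$ we have $\bar\Delta_k\ge1/2$ and $\bar\Delta_l\le\beta^2a$. The conditional second moment is therefore at least

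$$ca(1/2-\beta^2a)^2-\beta^4a^2,$$

which is positive for small $a$.

**Proof of Theorem 4.2:** We run along the martingale the smooth maximum used in Gaussian comparison proofs such as Chatterjee (2005). Put

$$\lambda=\frac1{8\beta}\Big(\frac{\log M}n\Big)^{1/2},\qquad Y_{ki}=\sum_{j\le i}\zeta_{kj},\qquad\Psi_i=\log\Big(M^{-1}\sum_ke^{\lambda Y_{ki}}\Big).$$

Let $p_k$ be the probabilities proportional to $e^{\lambda Y_{k,i-1}}$. Since $\lambda|\zeta_{ki}|\le1$, Taylor's formula gives

$$\Psi_i-\Psi_{i-1}=\log\sum_kp_ke^{\lambda\zeta_{ki}}\ge\lambda\sum_kp_k\zeta_{ki}+c\lambda^2\sum_{k,l}p_kp_l(\zeta_{ki}-\zeta_{li})^2 .$$

The first term on the right has mean zero. By Azuma's inequality, $\max_k|Y_{k,i-1}|\le2\beta\sqrt{n\log M}$ with probability at least $1-2/M$. On that event $\max p_k\le M^{-1/2}$, so $\sum_{k\ne l}p_kp_l\ge1/2$ for large $n$.

Lemma 4.5 now gives $E\Psi_n\ge c\lambda^2n$. Since $\Psi_n\le\lambda\max_k(Y_k-EY_k)$,

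$$E\max_k(Y_k-EY_k)\ge c\sqrt{n\log n}.$$

The summands of $Y_k$ are a fixed Lipschitz function of $U_j(K_k)$. Integration by parts gives $|Y_k-EY_k|\le CnD_2(\mathcal E)$. Hence $ED_2(\mathcal E)\ge c\ell_n$, and (2.6) completes the proof.

## 5. The Process $\hat H_K(t)$ and Goodness of Fit

We begin with a Glivenko–Cantelli theorem for all norms at once.

**Theorem 5.1:** For every density $f$,

$$\sup_{K\in\mathcal N}\ \sup_{0\le t\le1}|\hat H_K(t)-t|\to0\quad\text{a.s.}$$

**Proof:** Under LC this follows from Corollary 3.4, (2.6) and the Borel–Cantelli lemma.

In general, given $\eta>0$, choose a density $\tilde f$ on a ball, bounded away from $0$ and $\infty$ there, with $\int|f-\tilde f|\le\eta$. Take i.i.d. pairs $(X_j,\tilde X_j)$ with these marginals and $P(X_j\ne\tilde X_j)\le\eta$. Almost surely, for large $n$, at most $2\eta n$ pairs differ. Then for each $K$ we have $S_j(K)=\tilde S_j(K)$ for all but $4\beta\eta n$ indices. Over the remaining indices, Lemma A1 gives

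$$\sum_j|T_j(K)-\tilde T_j(K)|\le n\sum_j\int_{S_j(K)}|f-\tilde f|\le\beta\eta n.$$

Since $\tilde f$ satisfies LC, it follows that $\limsup_n\sup_K\int_0^1|\hat H_K(t)-t|\,dt\le5\beta\eta$ a.s. Every d.f. $H$ on $[0,1]$ satisfies $\sup|H(t)-t|^2\le2\int_0^1|H(t)-t|\,dt$. Let $\eta\to0$.

**Theorem 5.2:** Suppose LC holds. With probability tending to one, $D_\infty(\mathcal N)$ and $D_2(\mathcal N)$ lie between positive constant multiples of the entries in the table of Section 1. Likewise $D_\infty(\mathcal E)$ and $D_2(\mathcal E)$ lie between $c\ell_n$ and $C\ell_n$.

**Proof:** The upper bounds are Corollary 3.4 with (2.6). Theorem 4.2 gives all the lower bounds $c\ell_n$. The others come from Theorem 4.1 with the largest permitted $\delta$, since $\|\hat H_B-H_n\|_\infty=O_p(n^{-1/2})$ by Theorem 3.1.

We now turn to estimated norms. Put $m_\infty=2$ and $m_2=4$.

**Theorem 5.3:** Suppose LC holds, $p\in\{2,\infty\}$ and $\delta_n\to0$. The convergence

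$$\sup_{K:\,d(K,K_0)\le\delta_n}\|Z_{n,K}-Z_{n,K_0}\|_p\to0\quad\text{in probability}\tag{5.4}$$

holds for every norm $K_0$ if and only if $m\le m_p$ or $\sqrt n\,\delta_n\to0$. Otherwise it fails for $K_0=B$. If $K$ and $K_0$ are restricted to $\mathcal E$, it holds in every dimension.

Here is the consequence for the test. Let $Z$ be the continuous Gaussian limit in Theorem 5.14 of Bickel and Breiman (1982), under the null hypothesis and for the norm $K_0$. Its law does not depend on $f$.

**Corollary 5.5:** Suppose A and LC hold.

(i) Let $\hat K_n$ be any data dependent norms with $d(\hat K_n,K_0)\to0$ in probability. If $m=2$, or if the $\hat K_n$ are ellipsoids, then $Z_{n,\hat K_n}\to Z$ weakly in $D[0,1]$. If $m\le4$, the convergence holds in $L^2[0,1]$. In all these cases $\int Z_{n,\hat K_n}^2\,dt$ tends in law to $\int Z^2dt$.

(ii) If $m\ge3$, there are $\hat K_n$ with $d(\hat K_n,B)\le n^{-1/2}$ for which convergence to $Z$ fails in $D[0,1]$. If $m\ge5$, the same is true in $L^2[0,1]$.

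(iii) If $m\ge4$, there are $\hat K_n\to B$ with $\|Z_{n,\hat K_n}\|_\infty\to\infty$ in probability. If $m\ge6$, the same is true of $\int Z_{n,\hat K_n}^2\,dt$.

**Proof of Theorem 5.3:** By Lemma A4, a neighborhood of $K_0$ has exponent $(m-1)/2$ in $\mathcal N$, and exponent $1/2$ in $\mathcal E$. So (3.3) gives (5.4) for $m\le m_p$, and for ellipsoids.

Suppose $\sqrt n\,\delta_n\to0$, and use the sets $\mathcal X$ of Section 3. By (A.3), the points in $\mathcal X$ contribute to $n\|\hat H_K-\hat H_{K_0}\|_\infty$ at most the largest number of their values $V_j(K_0)$ in an interval of length $2L\delta_n$. If $N\ge1$, every such subinterval of $[0,1]$ lies in one of at most $N+1$ fixed intervals of length $2L\delta_n+1/N$. By (2.5) the expected contribution is at most $C(NL\delta_n+\log2N)$. If $N<1$ it is at most $N$. The sum over $L$ is at most $C(n\delta_n+n^{1/4})=o(\sqrt n)$.

Finally suppose $m>m_p$ and $\limsup\sqrt n\,\delta_n>0$. For small $c'>0$, the value $\delta=c'n^{-1/2}$ is permitted in Theorem 4.1(a) if $m\ge5$, and in Theorem 4.1(b) if $m\ge3$. It is at most $\delta_n$ infinitely often, so (5.4) fails at $B$.

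**Proof of Corollary 5.5:** We first check that $Z_{n,K_0}\to Z$ in $D[0,1]$. Bickel and Breiman's Theorem 5.14 is this statement for the centered empirical process of the $W_j$. Their Corollary 2.15 implies that

$$\operatorname{Var}\sum_jh(X_j,R_j)\le Cn\{Eh^2(X_1,R_1)\}^{1/2}\qquad\text{when }|h|\le1.$$

Apply this to $I(U_j\le t)-I(W_j\le t)$. Under A, $\log U_1/\log W_1\to1$ in probability, so the variance is $o(n)$. The two processes thus have the same finite dimensional limits. Asymptotic equicontinuity in $t$ follows from (3.8), with $\mathcal K=\{K_0\}$ and $\gamma=1/2$, summed over $L$.

Part (i) now follows from Theorem 5.3, on choosing $\delta_n\to0$ with $P(d(\hat K_n,K_0)>\delta_n)\to0$.

For (ii), Theorem 4.1 with $\delta=c'n^{-1/2}$ lowers $Z_{n,B}(e^{-1})$, or $\int Z_{n,B}\,dt$, by at least a positive constant with probability tending to one. The limit law therefore cannot be the same. For (iii), use the largest permitted $\delta$.

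**Notes:** 1) Suppose $f$ is bounded away from $0$ and $\infty$ on a convex body and vanishes elsewhere. Then Theorem 3.1 also holds for the $W_j$, with each norm centered at its own expectation and with constants depending on $\mathcal K$. To see this, define $V_j$ from $\tilde G(x,y)=cnf(x)\,\mathrm{vol}(\|y-x\|_KK)$. Since $\mathcal K$ is bounded and the support is convex, a small $c$ gives $\tilde G\le G_K$ on the support. Also $\tilde G(x,X_1)$ has density at most $C/n$. These two facts suffice for the expectation over a pair in Lemma 2.4, and (A.3) holds with $\kappa=m$. The rest of the proof is unchanged.

2) Two questions remain at the critical dimensions. We have not determined the powers of $\log n$ in the two incomplete entries of the table. Also, for $m=3$, $p=\infty$ and for $m=5$, $p=2$, we have shown that a consistent norm can destroy the convergence to $Z$, but not that it can make the statistic diverge.

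## APPENDIX

We collect here the geometric facts used above. The first is the cone argument of Stone (1977), as in Lemma S and Theorem A1 of Bickel and Breiman (1982), with a constant that is uniform in the norm.

**Lemma A1:** For any norm and any distinct $X_1,\dots,X_n$, no point lies in more than $\beta$ of the spheres $S_j'(K)$. For every $x$ and $a>0$, $F\{y:G_K(y,x)\le a\}\le5^ma/n$.

**Proof:** By comparison of volumes, a maximal $1/2$-separated subset of the unit sphere has at most $5^m$ points. So the sphere splits into at most $5^m$ sets, within each of which all distances are less than one. If $u,v$ lie in one such set and $0<s\le t$, then

$$\|su-tv\|\le s\|u-v\|+t-s<t.$$

Place the cones over these sets at $x$. A sample point in a cone is then strictly closer than $x$ to every other sample point of that cone which is at least as far from $x$. So at most two sample points per cone have $x\in S_j'$. One further sample point may equal $x$.

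Similarly, the sphere about $y$ through $x$ contains the part of the cone of $y$ within distance $\|y-x\|$ of $x$. Each cone therefore contributes at most $a/n$ to the second assertion.

**Lemma A2:** Under LC, let $\kappa(x)=\Lambda^2\{m+\log(\sup f_0/f_0(x))\}$ on $\{f>0\}$. Then $P(\kappa(X_1)>s)\le Ce^{-cs}$, and for every norm $K$ and $\theta\ge1$,

$$F(x+\theta K)\le\theta^{\kappa(x)}F(x+K).$$

Consequently, for any configuration of points in $\{f>0\}$,

$$|V_j(K)-V_j(K')|\le\kappa(X_j)\,d(K,K').\tag{A.3}$$

**Proof:** A log-concave density satisfies $f_0(x)\le Ce^{-c|x|}$. Hence $\int\sqrt{f_0}<\infty$, which gives the tail bound. Log-concavity on the segment from $x$ to $x+\theta z$ gives

$$f_0(x+\theta z)\le f_0(x+z)\,(\sup f_0/f_0(x))^{\theta-1}.$$

Integrate over $z\in K$. With $F_0$ the law of $f_0$ and $s=(\theta-1)\kappa(x)/\Lambda^2$, we get $F_0(x+\theta K)\le e^sF_0(x+K)$. Therefore

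$$F(x+\theta K)/F(x+K)\le1+\Lambda^2(e^s-1)\le e^{(\theta-1)\kappa(x)}.$$

Apply this $k$ times with $\theta^{1/k}$ and let $k\to\infty$ to obtain the growth bound.

If $d(K,K')=\varepsilon$, then $S_j(K)\subset X_j+e^{2\varepsilon}R_j(K')K'$, and symmetrically. Thus $|\log T_j(K)-\log T_j(K')|\le2\varepsilon\kappa(X_j)$. As a function of $\log T_j$, $V_j$ has Lipschitz constant $1/e$, and (A.3) follows.

**Lemma A4:** (i) A $d$-ball of radius $r$ in $\mathcal N$ has exponent $(m-1)/2$, and its intersection with $\mathcal E$ has exponent $1/2$. In both cases $C_0$ depends only on $m$ and $r$.

(ii) Under LC there are at most $n^C$ nonrandom $d$-balls $\mathcal K_i$ of radius $\log(2\sqrt m)$ with the following property. Outside an event of probability $Ce^{-cn}$, every $K\in\mathcal N$ has a $K'\in\bigcup\mathcal K_i$ with

$$\|\hat H_K-H_n\|_p\le\|\hat H_{K'}-H_n\|_p+C/n,\qquad p=2,\infty.$$

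If $K$ is an ellipsoid, so is $K'$.

**Proof:** (i) By John's theorem, every norm is within $\log\sqrt m$ of an ellipsoid. Since $d$ is invariant under linear maps, we may enlarge $r$ and take the center to be $B$. On such a ball, $d$ is at most a constant times the Hausdorff distance. Bronshtein (1976) proved that the convex subsets of a bounded set in $R^m$, $m\ge2$, have Hausdorff $\varepsilon$-nets of size $\exp(C\varepsilon^{-(m-1)/2})$. For ellipsoids, rounding matrix entries gives nets of size $(C/\varepsilon)^{m^2}$.

(ii) Rescaling $K$ does not change the $U_j$, so assume $\max_{|z|=1}\|z\|_K=1$. Then $\|z\|_K\ge|e\cdot z|$ for a unit vector $e$ at which the maximum is attained. With $\eta=n^{-9}$ put

$$\|z\|_{K'}=(\|z\|_K^2+\eta^2|z|^2)^{1/2}.$$

By John's theorem, $|Az|\le\|z\|_{K'}\le\sqrt m|Az|$ for a matrix $A$ with singular values in $[\eta/\sqrt m,2]$. Rounding the entries of $A$ to multiples of $\eta/(2m^{3/2})$ changes $|Az|$ by a factor in $[1/2,3/2]$. The at most $n^C$ rounded matrices give the centers of the $\mathcal K_i$.

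Outside an event of the stated probability, $|X_j|\le n$ and $\kappa(X_j)\le n$ for all $j$. On differences of points in $nB$ the two norms differ by at most $\zeta=2n^{-8}$. With $R=R_j(K)$, it follows that

$$|F(S_j(K'))-F(S_j(K))|\le F(|z|>n)+F\{z:R-\zeta<\|z-X_j\|_K\le R+\zeta\}.$$

The first term is exponentially small. If $R\le n^{-4}$, the last set lies in a slab of width $Cn^{-4}$, and its measure is at most $Cn^{-4}$ because $f(z)\le Ce^{-c|z|}$. If $R>n^{-4}$, Lemma A2 bounds its measure by

$$\kappa(X_j)\log\frac{R+\zeta}{R-\zeta}\le Cn^{-3}.$$

Hence $|U_j(K)-U_j(K')|\le Cn^{-2}$ for all $j$. This gives the claim for $p=\infty$, since $H_n(t)=t+O(1/n)$. For $p=2$ use

$$\|\hat H_K-\hat H_{K'}\|_2^2\le\int_0^1|\hat H_K-\hat H_{K'}|\,dt\le Cn^{-2}.$$
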